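# The Exact Cost of Speed Optimization without a Fuel Curve for a Vessel Operating with Transit Time Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

When a vessel on a fixed route is restricted only by time windows, one schedule, the *good solution* of Zhang, Teo and Wang (2015), minimizes bunker cost for every convex fuel function. We ask how much is lost by scheduling without the fuel function once port-to-port transit times are also limited. We assume that one convex fuel function, zero at rest, applies on all legs, and we allow arbitrary bounds on differences of arrival times. We extend the good solution to this setting and determine its exact worst-case cost ratio for every fuel function and every pattern of constraints. The pattern enters through a single number $\kappa$, its *leverage*. The ratio is at most $\kappa$ for convex functions and at most the Specht ratio of $\kappa$ for power laws. Over either class, no schedule chosen without the fuel function has a better worst-case guarantee.

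With deadlines and transit limits but no earliest arrival times, $\kappa\le2$. The good solution is then within 4.07% of optimal under the cubic law, and within a factor $2/(e\ln2)<1.0615$ under all power laws at once. With a window at every port and $m$ transit limits, $\kappa$ is an integer of at most $m+1$, and this bound can be attained.

**Keywords:** Bunker fuel; speed optimization; transit time; simultaneous optimization.

## Introduction

Bunker fuel is a major expense of a voyage, and consumption rises steeply with speed. The cubic law is the usual model of this dependence, but the true curve varies between vessels and is poorly known at slow-steaming speeds. A timetable may also be published before a vessel is assigned to it. It is therefore valuable to have a schedule that does not depend on the fuel curve. Such a schedule is optimal when the only constraints are time windows. Liner services, however, also promise that cargo loaded at one port will reach another within a stated time. This paper determines what those promises do to the value of knowing the fuel curve.

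Speed optimization with time windows was studied by Fagerholt et al. (2010). Norstad et al. (2011) proposed a recursive smoothing algorithm for it, and Hvattum et al. (2013) proved the algorithm exact. Zhang et al. (2015) described the optimum by conditions that do not mention the fuel function, and called a schedule meeting them a good solution. They stressed the uncertainty about consumption at low speeds, and they named port-to-port transit times as a direction for further work. Later work treats leg-dependent costs (He et al. 2017) and liner networks with business constraints such as transit times (Reinhardt et al. 2020), in both cases for given cost functions.

The work closest to ours concerns solutions that minimize many convex costs at once. Following Veinott (1971) and Fujishige (1980), Schoot Uiterkamp et al. (2022) show that such solutions exist under submodular constraints, which include time windows and laminar constraints. Schoot Uiterkamp (2022) proves a converse: among compact convex sets, existence for all scalings and shifts characterizes base polyhedra. These results tell us when the loss is zero, but not how large it is otherwise. For broad classes of allocation problems, Goel and Meyerson (2006) and Kumar and Kleinberg (2006) give simultaneous guarantees, typically logarithmic, by comparing sorted allocations. For a convex cost, such a comparison rescales the argument of the cost function, whereas we compare the costs themselves.

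Our main result (Theorems 2 and 3) is an exact formula for the worst-case loss of a suitably extended good solution. It holds for each fuel function and each pattern of constraints, with the same function on all legs. The loss is the best constant in a skewed form of Jensen's inequality, and the skew is a cut ratio of the pattern. Theorem 4 shows that the resulting guarantees over all convex functions, and over all power laws, cannot be improved by any schedule that ignores the fuel function. To our knowledge, these losses have not been determined before.

Several ingredients are classical. Our good solution applies the bottleneck condition of max-min fairness (Bertsekas and Gallager 1992). It is computed by repeatedly fixing a critical cycle, as in graph balancing (Schneider and Schneider 1991; Young et al. 1991). The constants that arise for power laws are ratios of power means studied by Specht (1960).

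The next section sets out the model, the skewed Jensen inequality and the leverage. We then define the good solution and prove the main theorems. After that we evaluate the leverage for two families of services and work through a small voyage. Some open questions close the paper.

## Problem Description

We use the following notation.

| Symbol | Meaning |
|---|---|
| $P_0,\dots,P_n$ | Ports in order of call, $n\ge2$. Leg $k$ runs from $P_k$ to $P_{k+1}$. |
| $D_k>0$ | Length of leg $k$. |
| $t_i$ | Arrival time at $P_i$, with $t_0=0$. |
| $T_k=t_{k+1}-t_k$ | Sailing time on leg $k$. |
| $p_k=T_k/D_k$ | Pace on leg $k$, the reciprocal of speed. |
| $p_{\min}=1/v_{\max}$ | Pace at full speed. |
| $f(v)$ | Bunker cost per unit time at speed $v$. |
| $g(p)=pf(1/p)$ | Bunker cost per unit distance at pace $p$. |
| $x^+,\ x^-$ | $\max\{x,0\}$ and $\max\{-x,0\}$. |

**Problem:** A *pattern* is a set $E$ of ordered pairs of distinct port indices that contains $(0,n)$. An *instance* with pattern $E$ consists of the distances and of real numbers $\tau_{ij}$. A schedule $S=(t_0,\dots,t_n)$ is *admissible* if all $T_k>0$ and

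$$t_j-t_i\le\tau_{ij}\qquad\text{for all }(i,j)\in E. \tag{1}$$

It is *feasible* if, in addition, all $p_k\ge p_{\min}$. Its cost is $C_f(S)=\sum_kD_k\,g(p_k)$. We write $C_f^*$ for the least cost of a feasible schedule.

A deadline at $P_j$ is the pair $(0,j)$. An earliest arrival time $t_j^l$ is the pair $(j,0)$ with $\tau_{j0}=-t_j^l$. A transit limit is a pair $(i,j)$ with $1\le i<j$. Other pairs can express minimum separations, or limits for cargo carried into the next round trip of a service with a fixed period.

As in Zhang et al. (2015), port stays are fixed and are left out of the model. A *fuel function* is a continuous convex function $f:[0,v_{\max}]\to[0,\infty)$ with $f(0)=0$. By Jensen's inequality, nothing is gained by varying speed within a leg. The function $g$ is nonnegative, convex and nonincreasing on $[p_{\min},\infty)$. A *power law* is a function $f(v)=v^\alpha$ with $\alpha>1$.

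**Skewed Jensen's Inequality:** For $\kappa\ge1$, let $R(f,\kappa)$ be the least $R\ge1$ such that

$$g\big(us+(1-u)r\big)\le R\,\frac{\kappa u\,g(s)+(1-u)\,g(r)}{\kappa u+1-u}\qquad\text{for all }p_{\min}\le r<s,\ 0<u<1. \tag{2}$$

The average on the right gives the slower pace $s$ extra weight, by the factor $\kappa$.

**Proposition 1:** *(a) For every fuel function, $R(f,\kappa)\le\kappa$. In particular, $R(f,1)=1$.*

*(b) For $\kappa>1$ and $f(v)=v^\alpha$ with $\alpha>1$, the constant $R(f,\kappa)$ equals*

$$K_\alpha(\kappa):=\max_{0\le u\le1}\frac{1+(\kappa-1)u}{(1-u+u\kappa^{1/\alpha})^\alpha}=\frac{(\alpha-1)^{\alpha-1}(\kappa-1)^\alpha}{\alpha^\alpha(\kappa^{1/\alpha}-1)(\kappa-\kappa^{1/\alpha})^{\alpha-1}}.$$

*(c) As $\alpha\to\infty$, $K_\alpha(\kappa)$ increases to the Specht ratio*

$$\sigma(\kappa):=\max_{0\le u\le1}\frac{1+(\kappa-1)u}{\kappa^u}=\frac{(\kappa-1)\,\kappa^{1/(\kappa-1)}}{e\ln\kappa}.$$

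*Proof.* See the Appendix. □

We put $K_\alpha(1)=\sigma(1)=1$. Since (2) is linear in $g$, the bound $K_\alpha(\kappa)$ also covers positive combinations of power laws with exponents at most $\alpha$.

The *network* of a pattern has nodes $0,\dots,n$ and two kinds of arcs:

- a *constraint arc* $i\to j$ for each $(i,j)\in E$;
- a *leg arc* $k+1\to k$ for each leg $k$, which we identify with the leg.

All cycles and paths are directed. A constraint arc is *tight* in a schedule if (1) holds for it with equality. Around any cycle, the sailing times of the legs add up to the sum of $t_j-t_i$ over the constraint arcs. Hence, if all constraint arcs of a cycle $Z$ are tight in $S$, every admissible $S'$ satisfies

$$\sum_{\text{legs }k\in Z}T'_k\le\sum_{\text{legs }k\in Z}T_k. \tag{3}$$

**Leverage:** A *shift* is a pair $(G,U)$, where $G$ is a union of cycles of the network and $U$ is a set of nodes that no constraint arc of $G$ leaves. Let $a$ be the number of legs of $G$ that enter $U$, and $b$ the number that leave it. The *leverage* $\kappa(E)$ is the maximum of $a/b$ over all shifts with $b\ge1$.

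To interpret this, bring all arrivals in $U$ forward by an hour. No constraint in $G$ is harmed, $b$ legs of $G$ lose an hour each, and $a$ legs gain an hour each. The leverage is the best available rate of exchange.

A cycle that enters $U$ must also leave it, so $b=0$ implies $a=0$. Thus $a\le\kappa(E)\,b$ for every shift. The cycle $0\to n\to n-1\to\dots\to0$ with $U=\{1\}$ shows that $\kappa(E)\ge1$. From now on, $\kappa$ stands for $\kappa(E)$.

## Properties of Good Solution

**Good Solution:** An admissible schedule is *good* if every leg $k$ lies on a cycle $Z_k$ whose constraint arcs are all tight and whose legs are all sailed at least as fast as leg $k$.

This extends the definition of Zhang et al. (2015). In their good solution, speed rises only at an earliest arrival time, falls only at a deadline, and the last deadline is tight. Take the maximal run of consecutive legs that contains leg $k$ and is sailed at least as fast as leg $k$, say from $P_i$ to $P_j$. Then $0\to j\to j-1\to\dots\to i\to0$ is a suitable cycle $Z_k$, with the last arc omitted if $i=0$.

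**Theorem 1:** *If an admissible schedule exists, there is exactly one good solution, and it can be computed in polynomial time without reference to $f$. It minimizes the highest speed among admissible schedules, so it is feasible whenever any schedule is feasible.*

*Proof.* Add lower bounds $T_k\ge L_k$ to (1). Give constraint arcs the lengths $\tau_{ij}$ and leg arcs the lengths $-L_k$. This system of difference constraints is solvable exactly when no cycle has negative length.

Start with no leg fixed. At each step, put $L_k=\lambda D_k$ on the unfixed legs and take the largest $\lambda$ for which the system is solvable. This value is finite because the cycle $0\to n\to\dots\to0$ contains every leg. Some cycle containing an unfixed leg then has length zero. Fix its unfixed legs at their current bounds $L_k$.

The first value of $\lambda$ is positive because an admissible schedule exists. The values never decrease, since the previous value leaves the system unchanged. There are at most $n$ steps, each a minimum-ratio cycle problem, which is solvable in polynomial time (Megiddo 1979).

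In a solution of the final system, all inequalities on the chosen zero-length cycles hold with equality. The cycle chosen when leg $k$ was fixed contains only legs fixed no later than $k$, and their paces are at most $p_k$. So the solution is good.

Suppose $S\ne S'$ are both good. Among the legs with $p_k\ne p'_k$, choose one minimizing $\min\{p_k,p'_k\}$, and assume by symmetry that $p_k<p'_k$. By (3), the cycle $Z_k$ of $S$ contains a leg $d$ with $p'_d<p_d\le p_k$. This contradicts the choice of $k$.

Finally, let $k$ be a fastest leg of the good solution. All legs of $Z_k$ have pace $p_k$. By (3), every admissible schedule sails one of them at least as fast. □

The next lemma says that, on the legs above any given speed, a competing schedule gains at most $\kappa$ hours for each hour it gives up.

**Lemma 1:** *Let $S$ be good, let $S'$ be admissible, and put $\Delta_k=T'_k-T_k$. For every $\lambda$,*

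$$\sum_{k:\,p_k\le\lambda}\big(\Delta_k^+-\kappa\Delta_k^-\big)\le0.$$

*Proof.* Let $G$ be the union of the cycles $Z_k$ with $p_k\le\lambda$. Its legs are exactly those with $p_k\le\lambda$, and its constraint arcs are tight in $S$.

Put $z_i=t_i-t'_i$. For a tight arc $i\to j$ we have $t'_j-t'_i\le t_j-t_i$, that is, $z_i\le z_j$. Hence $U_\theta=\{i:z_i>\theta\}$ forms a shift with $G$ for every real $\theta$, and its counts satisfy $a(\theta)\le\kappa\,b(\theta)$.

Since $\Delta_k=z_k-z_{k+1}$, leg $k$ enters $U_\theta$ for an interval of values $\theta$ of length $\Delta_k^+$. It leaves $U_\theta$ for an interval of length $\Delta_k^-$. Integrating over $\theta$ gives the claim. □

To turn hours into cost, we must compare the gain from slowing one leg with the cost of hurrying another that is at least as fast.

**Lemma 2:** *Let $h=g/R(f,\kappa)$. If $p_{\min}\le r<p\le q<s$, then*

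$$\frac{h(q)-g(s)}{s-q}\le\frac{g(r)-h(p)}{\kappa(p-r)},$$

*and the right side is nonnegative.*

*Proof.* Call the right side $c$. It is nonnegative because $g(r)\ge g(p)\ge h(p)$. Define

$$A(x)=g(s)+c(s-x),\qquad B(x)=g(r)-\kappa c(x-r).$$

Then $B(p)=h(p)$, and the claim is that $h(q)\le A(q)$.

For $x=us+(1-u)r$ with $0<u<1$, we have $u(s-x)=(1-u)(x-r)$. Therefore

$$\kappa uA(x)+(1-u)B(x)=\kappa u\,g(s)+(1-u)\,g(r).$$

By (2), $h(x)$ is thus at most an average of $A(x)$ and $B(x)$ with positive weights. At $x=p$ this gives $A(p)\ge B(p)$. The affine function $A-B$ has slope $(\kappa-1)c\ge0$, so $A(q)\ge B(q)$. The same average at $x=q$ now gives $h(q)\le A(q)$. □

**Theorem 2:** *In every feasible instance with pattern $E$, the good solution $S$ satisfies $C_f(S)\le R(f,\kappa)\,C_f^*$ for all fuel functions $f$.*

*Proof.* By Theorem 1, $S$ is feasible. Let $S'$ be any feasible schedule, with $\Delta_k$ and $h$ as above. Define

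$$c(\lambda)=\max\left(\{0\}\cup\left\{\frac{h(p_d)-g(p'_d)}{p'_d-p_d}\;:\;p'_d>p_d\ge\lambda\right\}\right).$$

This function is nonnegative and nonincreasing. We claim that every leg satisfies

$$D_k\,g(p'_k)\ge D_k\,h(p_k)-c(p_k)\big(\Delta_k^+-\kappa\Delta_k^-\big). \tag{4}$$

If $p'_k=p_k$, this holds because $g\ge h$. If $p'_k>p_k$, it holds by the definition of $c$. If $p'_k<p_k$, apply Lemma 2 with $(r,p,q,s)=(p'_k,p_k,p_d,p'_d)$ to each leg $d$ in the definition of $c(p_k)$. This gives

$$c(p_k)\le\frac{g(p'_k)-h(p_k)}{\kappa(p_k-p'_k)},$$

which is (4).

Let $\lambda_1<\dots<\lambda_\ell$ be the distinct paces of $S$. Put $c_j=c(\lambda_j)$ and $c_{\ell+1}=0$. By Lemma 1,

$$\sum_kc(p_k)\big(\Delta_k^+-\kappa\Delta_k^-\big)=\sum_{j=1}^{\ell}(c_j-c_{j+1})\sum_{k:\,p_k\le\lambda_j}\big(\Delta_k^+-\kappa\Delta_k^-\big)\le0.$$

Summing (4) over the legs gives $C_f(S')\ge C_f(S)/R(f,\kappa)$. □

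We now show that nothing was lost in this argument. One construction serves for all the lower bounds.

**Lemma 3:** *Let $(G,U)$ be a shift with $a/b=\kappa$. Let $p_{\min}\le r<s$, $0<u<1$ and $\varepsilon>0$, and put $p=us+(1-u)r$ and $W=au+b(1-u)$. There is an instance with pattern $E$ that has the following properties for every $f$.*

*(i) Some feasible schedule has all its paces at least $p$.*

*(ii) Every feasible schedule with all paces at least $p$ costs at least $W g(p)$. The good solution is such a schedule.*

*(iii) For $0\le\theta\le1$, put $r_\theta=p-\theta(p-r)$ and $s_\theta=p+\theta(s-p)$. Then*

$$C_f^*\le au\,g(s_\theta)+b(1-u)\,g(r_\theta)+n\varepsilon\,g(p).$$

*Proof.* Give length $u$ to the legs of $G$ entering $U$, length $1-u$ to the legs of $G$ leaving $U$, and length $\varepsilon$ to all other legs. Put $\delta=u(s-p)=(1-u)(p-r)$.

Define a reference schedule $t$ that sails the legs of $G$ at pace $p$ and spends time $\varepsilon p+\delta$ on each other leg. Set $\tau_{ij}=t_j-t_i$ on the constraint arcs of $G$, and $\tau_{ij}=t_j-t_i+\delta$ on the others. The reference schedule proves (i).

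Every leg of $G$ lies on a cycle of $G$, whose constraint arcs are tight in the reference schedule. By (3), a feasible schedule with all paces at least $p$ must sail every leg of $G$ at pace exactly $p$. These legs have total length at least $W$. By (i) and Theorem 1, the good solution has all paces at least $p$. This proves (ii).

For (iii), subtract $\theta\delta$ from the reference times in $U$, and translate all times to restore $t_0=0$. The constraints of $G$ still hold because none of them leaves $U$, and the other constraints had slack $\delta$. The entering legs of $G$ now have pace $s_\theta$, and its leaving legs have pace $r_\theta\ge p_{\min}$. Every other leg has length $\varepsilon$ and pace at least $p$. This schedule is feasible and gives the stated bound. □

**Theorem 3:** *Fix any pattern $E$ and any fuel function $f$. The supremum of $C_f(S)/C_f^*$ over feasible instances with pattern $E$, where $S$ is the good solution and $0/0$ is read as $1$, equals $R(f,\kappa)$.*

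*Proof.* Theorem 2 gives the upper bound, which settles the case $R(f,\kappa)=1$. Otherwise, take any $r,s,u$ with $g(p)>0$, so that also $g(r)>0$. Lemma 3 with $\theta=1$ gives

$$\frac{C_f(S)}{C_f^*}\ge\frac{(\kappa u+1-u)\,g(p)}{\kappa u\,g(s)+(1-u)\,g(r)+n\varepsilon\,g(p)/b}.$$

Let $\varepsilon\to0$ and take the supremum over $r,s,u$. By (2), the result is $R(f,\kappa)$. □

By Proposition 1 and Theorem 2, the good solution is within a factor $\kappa$ of optimal for all fuel functions at once, and within $\sigma(\kappa)$ for all power laws at once. No other way of choosing a single schedule improves either guarantee.

**Theorem 4:** *Fix any pattern $E$.*

*(a) For every $\rho<\kappa$ there is a feasible instance in which each feasible schedule $S'$ has $C_f(S')>\rho\,C_f^*$ for some fuel function $f$.*

*(b) For every $\rho<\sigma(\kappa)$ there is a feasible instance in which each feasible schedule $S'$ has $C_f(S')>\rho\,C_f^*$ for some power law $f$.*

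*Proof.* Fix any $s>r\ge p_{\min}$ and use the instance of Lemma 3.

(a) Choose $u$ near $1$ and $\varepsilon$ small, so that $W/(b+n\varepsilon)>\rho$.

If $S'$ has a pace below $p$, take $f(v)=(v-1/p)^+$. Then $C_f(S')>0$, while $C_f^*=0$ by (i).

Otherwise take $f(v)=(v-1/s)^+$. Then $g(s)=0$ and $g(p)=(1-u)g(r)>0$. Property (iii) with $\theta=1$ gives $C_f^*\le(b+n\varepsilon)g(p)$, and (ii) gives $C_f(S')\ge Wg(p)$.

(b) We may assume $\kappa>1$. Let $u\in(0,1)$ attain the maximum defining $\sigma(\kappa)$. Choose $\varepsilon$ so small that $W/(b\kappa^u+n\varepsilon)>\rho$. For $f(v)=v^\alpha$ we have $g(x)=x^{1-\alpha}$.

If $S'$ has a pace $p'_k<p$, then by (i),

$$\frac{C_f(S')}{C_f^*}\ge\frac{D_k}{\sum_dD_d}\left(\frac p{p'_k}\right)^{\alpha-1},$$

which tends to infinity with $\alpha$.

Otherwise, for all large $\alpha$ we can choose $\theta$ with $s_\theta=\kappa^{1/\alpha}r_\theta$. Since $p=us_\theta+(1-u)r_\theta$, substitution in (iii) gives

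$$C_f^*\le\Big(b\,(1-u+u\kappa^{1/\alpha})^\alpha+n\varepsilon\Big)g(p).$$

The bracket tends to $b\kappa^u+n\varepsilon$, while $C_f(S')\ge Wg(p)$ by (ii). So the ratio exceeds $\rho$ for large $\alpha$. □

The leverage cannot lie strictly between 1 and 2.

**Proposition 2:** *Every pattern has $\kappa=1$ or $\kappa\ge2$.*

*Proof.* Let $(G,U)$ be a shift with $a>b$. Consider the nonnegative integer circulations on $G$ that carry at least one unit on every leg of $G$. The sum of the cycles forming $G$ is one of them. Choose such a circulation $x$ with the least total flow on legs. At least $a$ units enter $U$, and they leave through $b$ legs, so some leg $k$ has $x_k\ge2$.

Take a minimal nonnegative integer circulation $y\le x$ with $y_k=2$. Its support contains no cycle avoiding $k$. So, apart from leg $k$, it consists of two paths $Q_1,Q_2$ from the head of $k$ to the tail of $k$ whose union is acyclic. Their common nodes occur in the same order and cut them into corresponding sections.

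Suppose that no two distinct corresponding sections both contain a leg. Then one path $Q$, assembled from these sections, contains every leg of $Q_1\cup Q_2$. Replacing $y$ in $x$ by the single cycle formed by $Q$ and $k$ keeps every leg covered and lowers the total, a contradiction.

Hence two distinct corresponding sections contain legs $d_1\in Q_1$ and $d_2\in Q_2$. Let $G'$ be the support of $y$. Let $U'$ consist of the nodes after $d_1$ on $Q_1$ and the nodes after $d_2$ on $Q_2$. The only arc of $G'$ leaving $U'$ is leg $k$, while $d_1$ and $d_2$ enter $U'$. Thus $\kappa\ge2$. □

**Corollary 1:** *For every pattern, exactly one of the following holds.*

- *The good solution is optimal in all feasible instances and for all fuel functions.*
- *No schedule chosen without $f$ can guarantee, over all feasible instances, a ratio below $2$ for all fuel functions, or below $2/(e\ln2)$ for all power laws.*

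*Proof.* Combine Proposition 2 with Theorems 2 and 4. The function $\sigma$ is nondecreasing, because $(1+(\kappa-1)u)\kappa^{-u}=u\kappa^{1-u}+(1-u)\kappa^{-u}$ is nondecreasing in $\kappa\ge1$. Finally, $\sigma(2)=2/(e\ln2)$. □

## Examples

Table 1 lists the exact worst-case ratios of the good solution, rounded to three decimals. We now find $\kappa$ for two families of services.

*Table 1: Worst-case cost ratio of the good solution*

| $\kappa$ | Quadratic law | Cubic law | All power laws | All fuel functions |
|---|---|---|---|---|
| 1 | 1 | 1 | 1 | 1 |
| 2 | 1.030 | 1.041 | 1.061 | 2 |
| 3 | 1.077 | 1.104 | 1.160 | 3 |
| 5 | 1.171 | 1.234 | 1.367 | 5 |
| 10 | 1.370 | 1.520 | 1.857 | 10 |

The first family has deadlines and transit limits only. Two pairs $(i,j)$ and $(i',j')$ *cross* if $i<i'<j<j'$.

**Theorem 5:** *Suppose that $i<j$ for all $(i,j)\in E$. Then $\kappa=2$ if two pairs cross, and $\kappa=1$ otherwise.*

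*Proof.* Let $Y_{ij}$ be the cycle $i\to j\to j-1\to\dots\to i$, and let $(G,U)$ be a shift. Only leg arcs lead to smaller indices, and they do so one step at a time. So if $G$ contains the constraint arc $i\to j$, it contains all of $Y_{ij}$. Conversely, a cycle through the leg $k+1\to k$ must use a constraint arc $i\to j$ with $i\le k<j$. Thus the cycles $Y_{ij}$ contained in $G$ cover its legs.

Choose a minimal covering subfamily. If three intervals share a point, one lies in the union of the other two, so no leg is covered three times. If no pairs cross, intervals sharing a leg are nested, so no leg is covered twice.

Each $Y_{ij}$ enters $U$ as often as it leaves, and it leaves only by legs. Hence it has no more entering legs than leaving legs. Summing over the subfamily gives $a\le2b$ in general, and $a\le b$ without crossings.

If $i<i'<j<j'$, take $G=Y_{ij}\cup Y_{i'j'}$ and $U=\{i,j\}$. Legs $i$ and $j$ enter $U$, and the only arc of $G$ leaving $U$ is leg $j-1$. So $\kappa\ge2$. □

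Optimality in the case without crossings is the known result for laminar constraints. In the crossing case, the second row of Table 1 applies however many ports and limits there are.

For a numerical illustration, take three legs of 900, 1200 and 900 nautical miles, with $v_{\max}=25$ knots. Require $t_2-t_0\le140$, $t_3-t_1\le140$ and $t_3\le240$ hours. The good solution sails at 15 knots throughout.

Under $f(v)=v^\alpha$, the optimum keeps both 140-hour constraints tight and sails the middle leg $2^{1/\alpha}$ times as fast as the outer legs. The optimal speeds are $(12.49,\,17.66,\,12.49)$ for $\alpha=2$ and $(13.23,\,16.67,\,13.23)$ for $\alpha=3$. So the optimum now depends on the fuel curve. Under the cubic law, the good solution costs 4.06% more than the optimum, which is almost exactly the worst case $K_3(2)=1.0406\ldots$

The second family adds transit limits to the model of Zhang et al. (2015). Here $E$ consists of the pairs $(0,j)$ and $(j,0)$ for $1\le j\le n$, together with a set $M$ of transit limits.

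A *block* of a set $X\subseteq\{1,\dots,n\}$ is a maximal run of consecutive integers in $X$. We distinguish two kinds of sets.

- $X$ is a *source set* if some node of $X$ reaches all the others by paths inside $X$. Its *size* is its number of blocks.
- $X$ is a *sink set* if some node of $X$ is reached from all the others by paths inside $X$. Its *size* is its number of blocks that do not contain $n$.

**Theorem 6:** *With a time window at every port and transit limits $M$, the leverage equals the largest size of a source set or a sink set. In particular, it is an integer, and $\kappa\le\min\{|M|+1,\lceil n/2\rceil\}$.*

*Proof.* For the upper bound, take a shift $(G,U)$ with $a\ge1$.

**Case 1:** $0\notin U$. From each entering leg $y+1\to y$, follow a cycle of $G$ until it first leaves $U$, which it does by a leg. At least $a/b$ entering legs lead in this way to the same leaving leg $z\to z-1$. Let $X$ be the set of nodes that reach $z$ inside $U$. Then $X$ is a sink set. The heads $y$ of those entering legs satisfy $y\in X$, $y<n$ and $y+1\notin X$. They therefore end distinct blocks that do not contain $n$, and $X$ has size at least $a/b$.

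**Case 2:** $0\in U$. From each entering leg $x\to x-1$, trace a cycle of $G$ backwards to the leg by which it last left $U$. At least $a/b$ entering legs lead to the same leg $z+1\to z$. The nodes reachable from $z$ outside $U$ form a source set. The tails $x$ of those entering legs begin distinct blocks of this set, so its size is at least $a/b$.

For the lower bound, note that a path inside $X$ can change blocks only by a transit limit, and hence only towards a later block. In the walks below, $\leadsto$ denotes a path inside $X$, and the final arc is omitted if the walk has already reached $0$.

Let $X$ be a sink set of size $m\ge1$. Its sink lies in the last block, and we may take it to be the first node $z$ of that block. For each counted block, with last node $y$, take the closed walk

$$0\to y+1\to y\leadsto z\to z-1\to0.$$

Let $G$ be the union of these walks, and let $U=X$. The only arc of $G$ leaving $U$ is the leg $z\to z-1$, and $m$ legs enter $U$. So $\kappa\ge m$.

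Let $X$ be a source set of size $m\ge2$. We may take its source to be the last node $z$ of the first block, so $z<n$. For each block, with first node $x$, take the closed walk

$$0\to z+1\to z\leadsto x\to x-1\to0.$$

Let $G$ be their union, and let $U$ be the complement of $X$. The only arc of $G$ leaving $U$ is the leg $z+1\to z$, and $m$ legs enter $U$. Again $\kappa\ge m$. The case $m=1$ follows from $\kappa\ge1$.

Finally, connecting $m$ blocks requires at least $m-1$ transit limits, and a subset of $\{1,\dots,n\}$ has at most $\lceil n/2\rceil$ blocks. □

If $M$ is empty, then $\kappa=1$, and Theorem 2 reduces to the optimality theorem of Zhang et al. (2015). A single limit $(i,j)$ with $j\ge i+2$ already gives $\kappa=2$, through the source set $\{i,j\}$.

For $n\ge2m+1$, the limits $(1,3),(1,5),\dots,(1,2m+1)$ give $\kappa=m+1$, through the source set $\{1,3,\dots,2m+1\}$. These limits are nested, so they would cause no loss in the absence of windows. Windows alone cause no loss either. Together, they make the worst-case loss grow without bound as $m$ increases.

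## Conclusion

The good solution extends to arbitrary bounds on differences of arrival times, and it remains unique and independent of the fuel function (Theorem 1). When one convex fuel function applies on all legs, its worst-case cost ratio is exactly $R(f,\kappa)$ (Theorems 2 and 3). Over all fuel functions, and over all power laws, no single schedule has a better worst-case guarantee (Theorem 4). For a service with deadlines and transit limits only, this guarantee is within 6.15% of the optimum under every power law (Theorem 5). When windows and transit limits are combined, the loss is governed by the integer in Theorem 6.

These are worst-case statements for a pattern, and the loss in a particular instance may be much smaller. Theorem 4(b) also uses arbitrarily large exponents. If the exponent is known to lie in a bounded interval, another schedule may do better than the good solution, and the best guarantee in that case remains to be found. We also leave open whether the leverage is an integer for every pattern, and whether it can be computed efficiently. Its value is not needed to compute the good solution.

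## Appendix

*Proof of Proposition 1.* Write $p=us+(1-u)r$.

(a) Since $g$ is nonnegative and convex,

$$\kappa u\,g(s)+(1-u)\,g(r)\ge u\,g(s)+(1-u)\,g(r)\ge g(p).$$

Also $\kappa u+1-u\le\kappa$. Hence (2) holds with $R=\kappa$.

(b) Here $g(x)=x^{1-\alpha}$. Hölder's inequality with exponents $\alpha$ and $\alpha/(\alpha-1)$ gives

$$u\kappa^{1/\alpha}+1-u\le\Big(\kappa u\,s^{1-\alpha}+(1-u)\,r^{1-\alpha}\Big)^{1/\alpha}\,p^{(\alpha-1)/\alpha},$$

with equality when $s=\kappa^{1/\alpha}r$. Raising both sides to the power $\alpha$ gives

$$\kappa u\,g(s)+(1-u)\,g(r)\ge(1-u+u\kappa^{1/\alpha})^\alpha\,g(p).$$

Equality is attainable for every $u\in(0,1)$, so $R(f,\kappa)$ is the stated maximum.

Put $A=\kappa-1$ and $B=\kappa^{1/\alpha}-1$. The quotient $(1+Au)/(1+Bu)^\alpha$ equals $1$ at both endpoints of $[0,1]$ and exceeds $1$ between them, by strict convexity of the denominator. Its only stationary point is $u=(A-\alpha B)/((\alpha-1)AB)$. At that point,

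$$1+Au=\frac{A-B}{(\alpha-1)B},\qquad 1+Bu=\frac{\alpha(A-B)}{(\alpha-1)A}.$$

Substitution gives the closed form.

(c) The expression $(1-u+u\kappa^{1/\alpha})^\alpha$ is the weighted power mean of order $1/\alpha$ of the numbers $1$ and $\kappa$. As $\alpha\to\infty$, it decreases to their weighted geometric mean $\kappa^u$. Hence $K_\alpha(\kappa)$ increases with $\alpha$. Interchanging the suprema over $\alpha$ and $u$ shows that its limit is $\max_u(1+(\kappa-1)u)\kappa^{-u}$. This maximum is attained at $u=1/\ln\kappa-1/(\kappa-1)$, which lies in $(0,1)$ and gives the stated value. □
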